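# Omissions from Searches: All the Moments from a Single Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

Since the work of Petersen and Lincoln, the overlap between two searches has been used to judge how many items both of them missed. Webster and Kemp (2013) obtained the exact posterior moments of this number by means of the hypergeometric function. Here the moments are deduced from one observation: when an extra item is swapped at random into a population of $n$, an overlap of $m$ shrinks with probability $m/(n+1)$. The proof uses no special function, integral, or recurrence between moments. It treats every order and every one of their exactly solved search procedures at once. Their error bound for exhaustive searches is also recovered, and is extended to the variance.

## 1 Introduction

Mark-recapture estimates began as a way of counting fish (Petersen 1896) and waterfowl (Lincoln 1930), and were given a systematic statistical treatment by Chapman (1951). They apply equally to two reviewers screening the same list of articles. Motivated by that application, Webster and Kemp (2013) calculated the Bayesian estimates exactly, and showed that they can be considerably larger than the customary ones.

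Suppose that searchers A and B look independently through a population of $N$ items, all equally easy to find. They find $N_A$ and $N_B$ items, with $N_{AB}$ in common. Write

$$
X_A=N_A-N_{AB},\qquad X_B=N_B-N_{AB},\qquad N_f=X_A+X_B+N_{AB}.
$$

Then $N_f$ different items have been found and $X=N-N_f$ have been missed. The Lincoln-Petersen estimate of $X$ is $X_AX_B/N_{AB}$, and Chapman's is $X_AX_B/(N_{AB}+1)$. Webster and Kemp showed that, for searches of fixed size and a constant prior, the posterior mean and variance are

$$
\langle X\rangle=\frac{(X_A+1)(X_B+1)}{N_{AB}-2},\qquad
\sigma^2=\frac{(X_A+1)(X_B+1)(N_A-1)(N_B-1)}{(N_{AB}-2)^2(N_{AB}-3)},
\tag{1}
$$

for $N_{AB}>2$ and $N_{AB}>3$ respectively. They also gave higher moments, and versions for other search procedures. All of these exact results follow from (10) below.

The posterior, also studied by García-Pelayo (2006), belongs to the generalized Waring or beta-Pascal family (Irwin 1975; Rivest and Yauck 2023), and its moments have several known derivations. Our contribution is a simpler one. It shows that the posterior probabilities are the successive drops in a hypergeometric tail probability as the population grows. Since that tail falls from one to zero, the sums needed for the moments can be read off.

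Section 2 sets out the posterior distributions. The complete proof is in Section 3.1, and the rest of Section 3 compares it with earlier work and treats exhaustive searches. Section 4 covers two further cases, and Section 5 concludes.

## 2 Bayesian formulation

Among $n$ items, fix a set of size $a$ and choose a set of size $b$ uniformly at random. Let $K_n$ be the size of their intersection. For $0\le m\le\min(a,b)$ and $n\ge a+b-m$, counting the choices gives

$$
\Pr(K_n=m)=\frac{\binom am\binom{n-a}{b-m}}{\binom nb}
=\frac{a!\,b!\,(n-a)!\,(n-b)!}{n!\;m!\,(a-m)!\,(b-m)!\,(n-a-b+m)!}.
\tag{2}
$$

With $(n,a,b,m)=(N,N_A,N_B,N_{AB})$, this is the likelihood of the observed overlap given the sizes of the two searches.

### 2.1 Exhaustive searches

Following Webster and Kemp, a searcher who looks for everything is taken to be equally likely to find $0,1,\dots,N$ items. Each such searcher multiplies the likelihood by $1/(N+1)$. With two of them and a constant prior for $N$, Bayes' theorem gives the posterior

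$$
Q(X)\propto\frac{(X+X_A)!\,(X+X_B)!}{X!\,(X+N_f)!}\;\frac{1}{(X+N_f+1)^2},
\qquad X=0,1,2,\dots
\tag{3}
$$

### 2.2 Searches of fixed size

If $N_A$ and $N_B$ are chosen beforehand, the last factor in (3) is absent. The posterior for a constant prior is then the case $s=0$ of

$$
P_s(X)\propto\frac{(X+X_A)!\,(X+X_B)!}{X!\,(X+N_f+s)!},
\qquad X=0,1,2,\dots
\tag{4}
$$

We allow $s$ to be any non-negative integer, because $s=1$, $2$ and $4$ arise from the other procedures and priors that Webster and Kemp solve exactly.

## 3 Results

Angled brackets denote posterior expectations, and $X^{\underline k}=X(X-1)\cdots(X-k+1)$. Throughout, put

$$
r=N_{AB}+s-1 .
$$

### 3.1 The moments of (4)

Suppose that $r\ge1$. In (2) take $a=X_A+r$ and $b=X_B+r$, and let $1\le m\le r$.

**The swap.** Let $n\ge a+b-m$, let $A=\{1,\dots,a\}$, and let $B$ be a uniformly random $b$-element subset of $\{1,\dots,n\}$. Independently choose $J$ uniformly from $\{1,\dots,n+1\}$, and exchange the labels $J$ and $n+1$ to turn $B$ into a set $B'$. Given $J$, the set $B'$ is uniform among the $b$-element subsets of $\{1,\dots,n+1\}$ that avoid $J$. By symmetry it is therefore, unconditionally, uniform among all of them.

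The exchange lowers the overlap with $A$ by one if $J\in A\cap B$, and otherwise leaves it unchanged. So the overlap falls from at least $m$ to below $m$ precisely when it equals $m$ and $J$ is one of those $m$ items. Hence

$$
\Pr(K_n\ge m)-\Pr(K_{n+1}\ge m)=\frac{m}{n+1}\Pr(K_n=m).
\tag{5}
$$

Call this quantity $q_m(n)$. When $n=a+b-m$, the two sets must share at least $m$ items, so $\Pr(K_n\ge m)=1$. As $n\to\infty$, this probability is at most the mean overlap $ab/n$, which tends to zero. Adding up the drops in (5) gives

$$
\sum_{n\ge a+b-m}q_m(n)=1 .
\tag{6}
$$

**Reading off the moments.** By (2),

$$
q_m(n)=\frac{a!\,b!\,(n-a)!\,(n-b)!}{(n+1)!}\cdot
\frac{1}{(m-1)!\,(a-m)!\,(b-m)!\,(n-a-b+m)!}.
\tag{7}
$$

Write $n=a+b-r+X$, so that $n-a=X+X_B$, $n-b=X+X_A$ and $n+1=X+N_f+s$. For $m=r$, expression (7) is proportional to (4), and by (6) it is already normalised. Thus

$$
P_s(X)=q_r(n).
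\tag{8}
$$

Now take $m=r-k$ with $0\le k<r$. The first fraction in (7) is unchanged, while the denominator of the second changes from $(r-1)!\,X_A!\,X_B!\,X!$ to $(r-k-1)!\,(X_A+k)!\,(X_B+k)!\,(X-k)!$. Therefore, for $X\ge k$,

$$
X^{\underline k}\,P_s(X)=\frac{(X_A+k)!\,(X_B+k)!\,(r-k-1)!}{X_A!\,X_B!\,(r-1)!}\;q_{r-k}(n).
\tag{9}
$$

The left side vanishes for $X<k$, and $X\ge k$ is exactly the range over which $q_{r-k}$ sums to one in (6). Summing (9) proves the main result:

$$
\boxed{\;\langle X^{\underline k}\rangle=\prod_{j=1}^{k}\frac{(X_A+j)(X_B+j)}{N_{AB}+s-1-j}
\qquad\text{for }0\le k<N_{AB}+s-1.\;}
\tag{10}
$$

The range cannot be enlarged. After cancellation, the right side of (4) is a monic polynomial in $X$ of degree $X_A$ divided by one of degree $X_A+r+1$. It is therefore asymptotic to $X^{-r-1}$. So the moments of order $k\ge r$ are infinite, and for $r\le0$ the posterior cannot be normalised.

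**The usual forms.** Write $F_k$ for (10), and put $u=X_A+1$, $v=X_B+1$ and $d=r-1$. The mean is $F_1=uv/d$, and the variance is

$$
F_2+F_1-F_1^2=\frac{uv}{d}\left[\frac{(u+1)(v+1)}{d-1}+1-\frac{uv}{d}\right]
=\frac{uv\,(u+d)(v+d)}{d^2(d-1)}.
$$

In terms of the data,

$$
\langle X\rangle=\frac{(X_A+1)(X_B+1)}{N_{AB}+s-2}\qquad\text{for }N_{AB}+s>2,
\tag{11}
$$

$$
\sigma^2=\frac{(X_A+1)(X_B+1)(N_A+s-1)(N_B+s-1)}{(N_{AB}+s-2)^2(N_{AB}+s-3)}\qquad\text{for }N_{AB}+s>3.
\tag{12}
$$

Setting $s=0$ gives (1), which is equations (19) and (20) of Webster and Kemp. Every other finite moment follows by expanding a power of $X$ in the $X^{\underline k}$. In particular,

$$
\langle X^3\rangle=F_3+3F_2+F_1,\qquad \langle X^4\rangle=F_4+6F_3+7F_2+F_1 .
$$

For $s=0$ these hold when $N_{AB}>4$ and $N_{AB}>5$ respectively, and they are the expressions from which Webster and Kemp form the skewness and kurtosis.

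### 3.2 Comparison with earlier derivations

We know of four other routes to these moments.

1. **The hypergeometric function.** Webster and Kemp differentiate Euler's integral for ${}_2F_1$ and apply the beta integral. Their Appendix A instead quotes Gauss's evaluation of ${}_2F_1$ at $1$, which is also the basis of the treatment by Rivest and Yauck (2023).
2. **A mixture.** The distribution (4) is a beta mixture of negative binomial distributions (see Rivest and Yauck 2023, Section 2). This route needs the negative binomial series, its moments, and the beta integral.
3. **A difference equation.** The ratio $P_s(X+1)/P_s(X)$ is rational, so the method of Ord (1967) gives a recurrence between moments. This is also short and elementary. It needs a polynomial rearrangement, an estimate of a boundary term at each order, and an induction, and the recurrence does not supply the normalisation.
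4. **An urn.** The distribution (4) is that of a waiting time in Pólya's urn (see Johnson, Kemp and Kotz 2005, Chapter 6). To normalise it this way, one multiplies the probabilities along a sequence of draws, counts the sequences, and shows that the wait ends.

The fourth route is closest in spirit to ours. The saving in Section 3.1 is that the probability in (5) is expressed directly through the likelihood (2), which was already needed to pose the problem. No auxiliary distribution has to be calculated. The only limit used is $ab/n\to0$, and the only algebra before (10) is the cancellation of factorials.

The individual tools are not new. The swap is the updating step of reservoir sampling (Waterman's algorithm; see Vitter 1985). Absorbing a factor into shifted factorials, as in (9), is a standard device, used by Chapman (1951) and in Webster and Kemp's Appendix A. Identity (6) is equivalent to Gauss's sum for these integer parameters, and so to equation (6) of Rivest and Yauck; here it is proved directly.

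Summing (5) from a later starting point also gives the whole distribution function:

$$
P_s(X\ge x)=\Pr\left(K_{X_A+X_B+r+x}\ge r\right),\qquad x=0,1,2,\dots
\tag{13}
$$

Relations of this kind between beta-Pascal and hypergeometric tails are classical (Raiffa and Schlaifer 1961).

### 3.3 The moments of (3)

Return to two exhaustive searches. If the constant prior is replaced by one proportional to $(N+1)/(N+2)$, then (3) becomes $P_2$. Equations (11) and (12) with $s=2$ are then exact, and are equations (23) and (24) of Webster and Kemp.

If the constant prior is retained, then

$$
Q(X)=P_2(X)\,\frac{g(X)}{\langle g\rangle_2},\qquad g(X)=1+\frac1{X+N_f+1},
$$

where a subscript indicates the distribution used for the average. Put $\varepsilon=1/(N_f+1)$. Both $g$ and $\langle g\rangle_2$ lie in $(1,1+\varepsilon]$, so their ratio is strictly between $1/(1+\varepsilon)$ and $1+\varepsilon$. Consequently $Q$ and $P_2$ have the same finite moments in the sense of existence, and for each such order $p$,

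$$
\frac{\langle X^p\rangle_2}{1+\varepsilon}<\langle X^p\rangle_Q<(1+\varepsilon)\langle X^p\rangle_2 .
\tag{14}
$$

Since $1/(1+\varepsilon)>1-\varepsilon$, this contains the relative error bound $\pm1/(N_f+1)$ of their Appendix C.

For the variance, Webster and Kemp give only an absolute error of order $\langle X^2\rangle/N_f$. The familiar fact that the mean minimises squared error gives more. For $N_{AB}>1$,

$$
\sigma_Q^2\le\left\langle(X-\langle X\rangle_2)^2\right\rangle_Q<(1+\varepsilon)\,\sigma_2^2 .
$$

The same argument holds with the two distributions interchanged, and so

$$
\frac{\sigma_2^2}{1+\varepsilon}<\sigma_Q^2<(1+\varepsilon)\,\sigma_2^2 .
\tag{15}
$$

The variance formula therefore has the same guaranteed relative accuracy as the mean.

### 3.4 Examples

For a check by hand, suppose that two searches of fixed size return the same three items. Then $s=0$, $X_A=X_B=0$ and $a=b=r=2$. Two pairs chosen from $x+2$ items coincide with probability $2/[(x+1)(x+2)]$, and by (13) this is the probability that at least $x$ items were missed. Summing over $x\ge1$ gives $\langle X\rangle=1$, in agreement with (1). Chapman's estimate is zero.

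Webster and Kemp report an exhaustive literature search with $N_A=177$, $N_B=265$ and $N_{AB}=171$. With $s=2$, equations (11) and (12) give $\langle X\rangle\simeq3.89$ and $\sigma^2\simeq6.33$. Here $N_f=271$, so (14) and (15) show that adopting the constant prior changes each of these by less than $0.4\%$.

### 3.5 Limitations of the argument

The swap acts on finite sets, so it requires integer parameters. This covers every case of Webster and Kemp, but not the priors with non-integer parameter that Rivest and Yauck also allow. The model itself still assumes independent searchers and equally detectable items.

## 4 Other search procedures and priors

### 4.1 One exhaustive search and one of fixed size

Only one factor $1/(N+1)$ now enters the likelihood, so a constant prior gives $P_1$. The mean is $(X_A+1)(X_B+1)/(N_{AB}-1)$ for $N_{AB}>1$, and the variance is (12) with $s=1$ for $N_{AB}>2$. In this case $a$, $b$, $r$ and $n$ are exactly $N_A$, $N_B$, $N_{AB}$ and $N$, so the swap takes place in the population actually searched.

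### 4.2 A normalisable prior

For two exhaustive searches, Webster and Kemp also consider a prior proportional to $(N+1)/[(N+2)(N+3)(N+4)]$. Multiplying (3) by it gives $P_4$. Now $r=N_{AB}+3\ge3$, so (11) and (12) hold for all data, even when the searches have no item in common.

## 5 Conclusions

Enlarging a population by one item lowers the chance that two random sets share at least $m$ items, and a single swap identifies the drop as $m/(n+1)$ times the mark-recapture likelihood. These drops add up to one. At level $m=r$ they are the posterior probabilities, and at level $m=r-k$ they give the $k$th factorial moment. This proves all of Webster and Kemp's exact moment formulae over their full ranges of validity. For exhaustive searches with a constant prior, the formulae with $s=2$ give the variance, as well as each finite moment, to a relative error below $1/(N_f+1)$.
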